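# The Logarithmic Price of Tie-Breaking Rules for Continuous Decisions in Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Plans for production, capacity and equipment rarely have a natural final date. The usual way to act on such a plan is to solve a long finite horizon problem and implement its first decision. When the infinite horizon problem has one optimal first decision, standard assumptions ensure that the finite horizon decisions approach it (Bean and Smith [1984]; Schochetman and Smith [1989]). When it has several, the finite horizon decisions may oscillate even though the *sets* of optimal decisions converge.

Ryan, Bean and Smith [1987, 1992] resolved this difficulty for discrete decisions. They showed that if the solution sets converge in the Hausdorff metric, then so do their lexicographic minima. Their rule looks only at the current set and needs no information about the limit. It also causes no delay: once two sets have the same truncations to $L$ decisions, their lexicographic minima agree in those decisions. For a scalar continuous decision, choosing the smallest solution is equally good.

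For two or more continuous variables, no deterministic rule works for every convergent sequence of sets. A pair of antipodal points returns to itself after half a turn, so a point selected from it must jump. The nearest-point selections of Schochetman and Smith [1991] avoid this obstacle by assuming a reference point that has a unique nearest point in the unknown limit set. For *convex* sets the Steiner point is a Lipschitz selection with the best possible constant (Przesławski and Yost [1989]; see also Bubeck et al. [2020]). But fixed charges and economies of scale produce solution sets that are not convex.

Randomization is the natural remedy. A uniform choice among the ties fails, because it changes abruptly when two ties merge. Weights that behave continuously under such mergers were studied by Berriaud and Wattenhofer [2025]. We ask whether some randomized rule makes the selected decisions converge as fast as the sets do, and if not, how much is lost.

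We determine the loss up to a constant factor in each dimension. Let the first decision lie in $[0,1]^d$, with $d\ge2$ fixed. Suppose there are at most $k$ optimal first decisions and the finite horizon solution set is at Hausdorff distance $\varepsilon$ from them. Then the best expected error that a rule can guarantee is of order
$$\varepsilon\log (2k).$$
One rule, independent of $k$, attains this bound. No rule does better, even in the plane, and even if only the *distribution* of the selected decision must be close to its limit. Thus there is no Lipschitz analogue of the Steiner point for nonconvex sets, even a randomized one. For arbitrary compact solution sets, the best guarantee lies between the orders $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\varepsilon\log(1/\varepsilon)$. As in Ryan, Bean and Smith, a rule sees only the current solution set. Our lower bounds do not cover procedures that also use the horizon or earlier sets.

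The lower bound is the main result. We know of no earlier lower bound for randomized rules that is unbounded in a fixed dimension. Its proof combines a nested planar construction with the inequality of Grothendieck [1953]. The rule that attains it uses correlated sampling, an idea from Broder [1997] and Kleinberg and Tardos [2002]. Multiscale versions were used to couple probability distributions by Charikar [2002] and Li and Anantharam [2019]. What we add there is an entropy estimate that replaces the number of scales by $\log k$.

Section 2 gives the model. Section 3 presents the rule, and Section 4 proves the lower bound. Section 5 applies both to infinite horizon problems, and Section 6 concludes.

## 2 Problem Definition and Assumptions

A *policy* is a point of $[0,1]^d$, and a *strategy* is a sequence $\pi=(\pi_1,\pi_2,\ldots)$ of policies. The feasible strategies form a nonempty set $\Pi$ that is closed in the product topology. The cost $c_t(\pi)$ in period $t$ is a continuous function of $\pi_1,\ldots,\pi_t$, bounded uniformly in $t$. For a discount factor $\alpha\in(0,1)$, the $T$-horizon problem minimizes $\sum_{t=1}^T\alpha^tc_t(\pi)$ over $\Pi$, and the infinite horizon problem minimizes the full series. Their sets of optimal initial policies are $\Pi_1^*(T)$ and $\Pi_1^*$.

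The letters $P$ and $Q$ denote nonempty compact sets. Distances are Euclidean, and the Hausdorff metric is
$$D(P,Q)=\max\Big\{\max_{x\in P}\operatorname{dist}(x,Q),\ \max_{y\in Q}\operatorname{dist}(y,P)\Big\}.$$

**Definition:** *A rule is a family of random points $S(P)\in P$, one for each nonempty compact $P\subseteq[0,1]^d$, defined on a common probability space.*

The Wasserstein distance $W(\mu,\nu)$ is the least value of $E|X-Y|$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. We have $|\int f\,d\mu-\int f\,d\nu|\le W(\mu,\nu)$ for every 1-Lipschitz $f$. We apply $W$ to random points through their laws, so that
$$W(S(P),S(Q))\le E|S(P)-S(Q)|.$$
Our upper bounds are for the right side and our lower bounds are for the left side. For small $\varepsilon>0$, put
$$\omega(\varepsilon)=\frac{\varepsilon\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad \omega(0)=0 .$$

## 3 A Randomized Tie-Breaking Rule

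This section constructs a rule $S^*$ that locates its choice one scale at a time. A change of mind at some scale is costly only if there are competing solutions at that scale. We show that this happens at $O(\log k)$ scales on average.

Let $r_j=2^{-j}\sqrt d$. For each $j\ge1$, draw a threshold $\rho_j$ uniformly from $[r_j,2r_j]$, and draw an infinite list of points uniformly from $[-\sqrt d,1+\sqrt d]^d$. All draws are independent, and the same draws are used for every $P$. Let $\mathcal F_j$ be generated by the draws with index at most $j$.

**Algorithm**

1. Let $y_0$ be the center of the unit cube.
2. For $j=1,2,\ldots$, let $y_j$ be the first point of list $j$ in
$$A_j=\{y:\ \operatorname{dist}(y,P)<\rho_j,\ |y-y_{j-1}|<9r_j\}.$$
3. Set $S^*(P)=\lim_j y_j$.

If $z\in P$ and $|z-y_{j-1}|\le4r_{j-1}$, then $A_j$ contains the open ball of radius $r_j$ about $z$. Such a $z$ always exists, since $\operatorname{dist}(y_{j-1},P)<2r_{j-1}$. The lists are almost surely dense, so the algorithm is defined for all $P$ at once. Given $\mathcal F_{j-1}$ and $\rho_j$, the point $y_j$ is uniform on $A_j$. For each such $z$, therefore,
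$$\Pr(|y_j-z|<r_j\mid\mathcal F_{j-1})\ge9^{-d}.\tag{1}$$
Also $S^*(P)\in P$ and $|S^*(P)-y_j|\le9r_j$.

**Definition:** *An index $i\ge0$ is active for $x\in P$ if some $x'\in P$ satisfies $r_i/2<|x-x'|\le r_i$. The number of active indices is $N(x)$.*

**Lemma 1** *If $P$ has at most $k$ points, then $E\,N(S^*(P))\le5\cdot9^{5d}\log k$.*

**Proof:** Let $i$ be active for $x$, with $x'$ as in the definition. Choose $x''\in P$ within $2r_i$ of $y_i$. Put $z=x''$ if $|x''-x|>r_i/2$, and $z=x'$ otherwise. In both cases $|z-y_i|\le4r_i$ and $|z-x|>r_i/2=16r_{i+5}$. Five applications of (1) give
$$\Pr(|y_{i+5}-x|\le9r_{i+5}\mid\mathcal F_i)\le1-9^{-5d}.$$
If $S^*(P)=x$, the event on the left occurs for every $i$. At least $N(x)/5$ active indices are congruent to one another modulo 5. Conditioning successively on these gives
$$\Pr(S^*(P)=x)\le\exp(-9^{-5d}N(x)/5).$$
Take logarithms and average over $x=S^*(P)$. The result follows because a distribution on $k$ points has entropy at most $\log k$. ∎

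**Theorem 2** *There is a constant $C_d$, depending only on $d$, such that:*

*(i) For each $P$, the rule $S^*$ is almost surely continuous at $P$.*

*(ii) If $P$ has at most $k$ points and $Q$ is any compact set, then*
$$E|S^*(P)-S^*(Q)|\le C_d\log(2k)\,D(P,Q).$$

*(iii) If $0<\varepsilon\le1/2$ and $D(P,Q)\le\varepsilon$, then $E|S^*(P)-S^*(Q)|\le C_d\,\varepsilon\log(1/\varepsilon)$.*

**Proof (i):** Almost surely, no point of any list $j$ is at distance exactly $\rho_j$ from $P$. Each step examines finitely many points. Hence for every $j$, all sets close enough to $P$ produce the same $y_1,\ldots,y_j$. Their selections lie within $18r_j$ of $S^*(P)$.

**(ii):** Let $\varepsilon=D(P,Q)$. Let $J$ be the first step at which the runs for $P$ and $Q$ differ. If there is none, the selections agree.

Suppose the runs agree before step $j$. They differ at step $j$ only if the first list point in the union of their two sets $A_j$ lies in the symmetric difference. A given point $y$ lies there only if $|y-y_{j-1}|<9r_j$ and $\rho_j$ is between $\operatorname{dist}(y,P)$ and $\operatorname{dist}(y,Q)$. The latter event has probability at most $\varepsilon/r_j$. The union contains a ball of radius $r_j$, so
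$$\Pr(J=j\mid\mathcal F_{j-1})\le9^d\varepsilon/r_j.$$

In the run for $P$, let $\Delta_j$ be the diameter of the part of $P$ within $19r_j$ of $y_{j-1}$. It is $\mathcal F_{j-1}$-measurable. If $J=j$, both selections lie within $18r_j$ of $y_{j-1}$. Their distance is then at most $36\varepsilon$ if $r_j<\varepsilon$, and at most $\Delta_j+\varepsilon$ otherwise. Thus
$$E|S^*(P)-S^*(Q)|\le36\varepsilon+9^d\varepsilon\,E\sum_j\Delta_j/r_j.$$
The points that define $\Delta_j$ lie within $37r_j$ of $x=S^*(P)$. So either $\Delta_j=0$, or $\Delta_j\le2r_i$ for some $i\ge j-6$ that is active for $x$. Hence
$$\sum_j\Delta_j/r_j\le\sum_{i\text{ active}}\ \sum_{j\le i+6}2^{j-i+1}\le256N(x),$$
and Lemma 1 applies.

**(iii):** Choose $P'\subseteq P$ with $D(P',P)\le\varepsilon$ and with at most $\lceil\sqrt d/\varepsilon\rceil^d$ points. Apply (ii) to $(P',P)$ and to $(P',Q)$, and enlarge $C_d$. ∎

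## 4 A Lower Bound for All Rules

We now show that the factor $\log(2k)$ is unavoidable. Certain closed motions of four points force any rule to transfer probability between distant points. We nest these motions at $m$ scales, using $4^m$ points, so that the costs of the transfers add.

The difficulty is that the velocities also add, which could make the set itself move at speed $m$. To prevent this we let velocities have components in an auxiliary Euclidean space. A moving cluster drifts against the velocity it inherits, and this makes room for a new orthogonal component. Every point then has bounded speed. Grothendieck's inequality converts the resulting estimate into one about ordinary motions.

Throughout the section $m$ is a sufficiently large integer, and
$$k=4^m,\quad\kappa=10^{-3},\quad\eta=m^{-2},\quad r_j=m^{-5j},\quad\delta=m^{-6m},\quad0<\varepsilon\le m^{-7m}.$$
We work in the square $[-5,5]^2$. We suppose that a rule $S$ on this square satisfies, for some $\Lambda\le m$,
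$$W(S(P),S(Q))\le\Lambda\varepsilon\quad\text{whenever }|P|,|Q|\le k\text{ and }D(P,Q)\le\varepsilon.\tag{2}$$
We will deduce that $\Lambda\ge10^{-8}m$. Terms written $o(1)$ tend to zero as $m\to\infty$, uniformly in $S$, $\Lambda$ and $\varepsilon$.

### 4.1 Smoothing

A *configuration* is a list $x=(x_\ell)$ of $k$ points of the plane, with repetitions allowed. Put $\|x\|=\max_\ell|x_\ell|$. For $\|x\|\le4$, round each point to the grid $\varepsilon\mathbb Z^2$ by a fixed convention, and let $\mu_x$ be the law of $S$ on the resulting set. Then $\mu_x$ is measurable in $x$, is supported within $\varepsilon$ of the points of $x$, and depends only on the *set* of those points. Subdividing the segment between two rounded configurations and using (2) gives
$$W(\mu_x,\mu_y)\le\Lambda(\|x-y\|+3\varepsilon).\tag{3}$$

**Lemma 3** *For $\|x\|<3.5$ there are probability measures $\nu_x$, supported within $2\delta$ of the points of $x$, with $W(\nu_x,\mu_x)\le2\Lambda\delta$. For every 1-Lipschitz $f$, the function $x\mapsto\int f\,d\nu_x$ is smooth and $2\Lambda$-Lipschitz.*

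**Proof:** Scale a fixed smooth probability density so that it is supported on $[-\delta/2,\delta/2]$. Let $\varphi$ be the product of $2k$ copies, and put $\nu_x=\int\mu_y\,\varphi(y-x)\,dy$. Only the Lipschitz bound needs an argument.

Let $g(y)=\int f\,d\mu_y$ and $g_1(y)=\inf_{y'}\{g(y')+\Lambda\|y-y'\|\}$. Then $g_1$ is $\Lambda$-Lipschitz, and $0\le g-g_1\le3\Lambda\varepsilon$ by (3). Each partial derivative of $\varphi$ has $L^1$ norm $O(1/\delta)$. So smoothing $g$ gives Lipschitz constant at most $\Lambda+O(\Lambda k\varepsilon/\delta)\le2\Lambda$. ∎

### 4.2 Nested Motions

Let $B=\{(0,1),(1,1),(2,0),(3,0)\}$. For each $q\in B$ we define a *circuit*. The three points of $B\setminus\{q\}$ stay fixed, and a fourth point, the *mover*, follows the path below.

| $q$ | Path of the mover |
|---|---|
| $(0,1)$ | $(1,1)\to(0,1)\to(0,0)\to(2,0)$ |
| $(1,1)$ | $(0,1)\to(1,1)\to(1,0)\to(2,0)$ |
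| $(2,0)$ | $(1,1)\to(2,1)\to(2,0)\to(3,0)$ |
| $(3,0)$ | $(1,1)\to(3,1)\to(3,0)\to(2,0)$ |

The mover begins and ends on a fixed point. As a motion of *sets*, each circuit is therefore closed: it begins and ends at $B\setminus\{q\}$.

Each of the twelve arrows is a *leg*, traversed at constant speed for $t\in[0,1]$. On leg $e$, let $a_0^e(t)$ be the mover and $a_1^e,a_2^e,a_3^e$ the fixed points. The middle leg of circuit $q$ is *vertical*. Its velocity is $(0,-1)$, and at one of its ends the mover is at $q$ and the set is $B$. The other eight legs are *horizontal*, with velocity $(s,0)$ where $1\le|s|\le2$. No fixed point lies in the interior of the mover's track.

Consider the tree of words $v$ over $\{0,1,2,3\}$ with length $|v|\le m$. It has $k$ leaves. Write $u<v$ if $u$ is a proper ancestor of $v$. Give each internal node $v$ a leg $e_v$ and a time $t_v\in[0,1]$, all independent and uniform. Expectations in this section are over these parameters. The *history* of $v$ is $(e_u)_{u<v}$.

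Let $H$ be a Euclidean space with an orthonormal basis consisting of $\xi_*$ and one vector $\xi_v$ for each internal node. Each node has a *state* $(n_v,h_v,z_v)$, determined by its history. Here $n_v$ is a unit vector in the plane, $h_v>0$, and $z_v\in H$. The root has state $((0,1),1,\xi_*)$. Call $v$ *flat* if $h_v^2\le1/2$. With $n^\perp$ denoting the clockwise quarter turn of $n$, put
$$L_v(a,b)=a\,n_v^\perp+h_vb\,n_v,\qquad Y_v=\kappa h_vz_v+\sigma_v\xi_v,$$
where $\sigma_v$ is specified next.

Let $v$ have state $(n,h,z)$. The children $v1,v2,v3$ inherit this state. The state $(n',h',z')$ of $v0$ is as follows.

- If $e_v$ is horizontal with velocity $(s,0)$, set $\sigma_v=0$ and $w=n+\kappa hs\,n^\perp$. Put
$$n'=w/|w|,\qquad z'=|w|z,\qquad h'^2=\max\{h^2(1-\kappa^2s^2|z|^2),\ 1/m\}.$$
- If $e_v$ is vertical, put $h'^2=(1+\kappa)h^2$ when $v$ is flat, and $h'=h$ otherwise. Put
$$n'=n,\qquad z'=(1-\kappa h^2)z-h\sigma_v\xi_v,$$
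with $\sigma_v>0$ chosen so that $|z'|^2+h'^2=|z|^2+h^2$.

In $H\otimes\mathbb R^2$ these definitions give, for every child $vi$,
$$z_{vi}\otimes n_{vi}=z_v\otimes n_v+Y_v\otimes L_v\dot a_i^{e_v}.\tag{4}$$
One should think of $z_v\otimes n_v$ as the velocity of the cluster below $v$.

**Definition:** *A leg is testable at $v$ if it is vertical or if $v$ is not flat.*

**Lemma 4** *The states are well defined, with $1/m\le h_v^2\le1$ and $1\le|z_v|^2\le3$. At internal nodes, $h_{v0}^2\ge(1-12\kappa^2)h_v^2$ and $|Y_v|\le1$. If $e_v$ is testable, then $|Y_v|\ge\kappa/2$.*

**Proof:** We show by induction that $1/m\le h_v^2\le1$ and
$$2\le|z_v|^2+h_v^2\le2+|v|/m.$$
These imply $1\le|z_v|^2\le3$. The bounds on $h$ are preserved by both definitions. On a horizontal leg, $|z|^2$ increases by $\kappa^2h^2s^2|z|^2\le12\kappa^2h^2$. The quantity $h^2$ decreases by the same amount, except that the floor may add up to $1/m$.

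The vector $z_v$ lies in the span of $\xi_*$ and the $\xi_u$ with $u<v$, so it is orthogonal to $\xi_v$. On a vertical leg, the equation for $\sigma_v$ therefore reads
$$\sigma_v^2=\kappa(2-\kappa h^2)|z|^2-\kappa\,\mathbf 1\{v\text{ flat}\}.$$
The right side lies in $[\kappa/2,6\kappa]$, so $\sigma_v$ exists and the induction is complete. The bounds on $Y_v$ follow from $|Y_v|^2=\kappa^2h^2|z|^2+\sigma_v^2$. ∎

We now place the nodes in the plane. Let $\lambda(t)=\min\{1,t/\eta,(1-t)/\eta\}$ and $\lambda_v=\prod_{u<v}\lambda(t_u)$. Put the root at the origin, and set
$$x_{vi}=x_v+\lambda_vr_{|v|}L_va_i^{e_v}(t_v).$$
From now on $x=(x_\ell)$ is the configuration of leaves. When $t_v\in\{0,1\}$, the factor $\lambda(t_v)$ collapses the subtree of each child of $v$ to a point. This gives the following *end property*:

> If all other parameters are fixed and $t_v\in\{0,1\}$, then $\mu_x$ depends on $(e_v,t_v)$ only through the set $\{a_0^{e_v}(t_v),a_1^{e_v},a_2^{e_v},a_3^{e_v}\}$.

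**Lemma 5** *For almost all parameters and every leaf $\ell$, the vector*
$$V_\ell=\sum_{u<\ell}r_{|u|}^{-1}\,Y_u\otimes\frac{\partial x_\ell}{\partial t_u}\in H\otimes\mathbb R^2$$
*has norm at most 3.*

**Proof:** Let $u_0,\ldots,u_m=\ell$ be the path to $\ell$, and put $Z_j=z_{u_j}\otimes n_{u_j}$. The states do not depend on the times. By (4), the motion along leg $e_{u_j}$ contributes $\lambda_{u_j}(Z_{j+1}-Z_j)$ to $V_\ell$. Differentiating $\lambda(t_{u_j})$ contributes a term of norm at most $4r_{j+1}/(\eta r_j)=4m^{-3}$.

The numbers $\lambda_{u_j}$ are nonnegative and nonincreasing, starting from 1. Summation by parts shows that $\sum_j\lambda_{u_j}(Z_{j+1}-Z_j)$ is a convex combination of the vectors $Z_j-Z_0$. Hence $|V_\ell|\le\sqrt3+1+4m^{-2}\le3$. ∎

### 4.3 Forced Transfers

We next show that the rule transfers a total amount of probability proportional to $m$.

All descendants of $v$ lie within $3.2r_{|v|}$ of $x_v$. Let $U_v$ be the closed disc of radius $4r_{|v|}$ about $x_v$. These discs are nested along the tree, and both $\mu_x$ and $\nu_x$ are supported on the discs of the leaves.

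Call $v$ *open* if $t_u\in[\eta,1-\eta]$ for all $u<v$. In that case $\lambda_v=1$. Also, for each $u<v$, the children of $u$ are at least $\eta r_{|u|}$ apart, since $h_u\ge\eta$. Consequently,
$$\operatorname{dist}(U_v,U_w)\ge\eta r_{j-1}/2\quad\text{if $v$ is open, $w\ne v$ and $|v|=|w|=j$.}\tag{5}$$

Let $\gamma(t)$ equal 0 outside $[\eta,1-\eta]$, equal 1 on $[2\eta,1-2\eta]$, and be linear in between. Put
$$\gamma_v=\prod_{u<v}\gamma(t_u),\qquad p_v=\mu_x(U_v).$$
Then $\gamma_v=0$ unless $v$ is open, and $\sum_{|v|=j}\gamma_vp_v\le1$. If $\gamma_v\gamma(t_v)>0$, then $p_v=\sum_ip_{vi}$. We write $E[X;A]$ for $E[X\mathbf 1_A]$.

**Lemma 6** *For each $j<m$, $\ \sum_{|v|=j}E[\gamma_vp_v;\ e_v\text{ vertical}]\ge1/4$.*

**Proof:** Move every leaf to the position of its ancestor at depth $j$, and call the result $\bar x$. For $|v|=j$, put $\bar p_v=\mu_{\bar x}(U_v)$. By (3), $W(\mu_x,\mu_{\bar x})\le4\Lambda r_j$. Both measures are supported on the discs of depth $j$. For $j\ge1$, (5) and Markov's inequality give
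$$\sum_{|v|=j}\gamma_v|p_v-\bar p_v|\le\frac{2\cdot4\Lambda r_j}{\eta r_{j-1}/2}\le\frac{16}{m^2}.$$
For $j=0$ the left side vanishes.

Let $G_j=\sum_{|v|=j}E\gamma_vp_v$. The product $\gamma_v\bar p_v$ is independent of $(e_v,t_v)$. So if $\theta(e,t)$ has values in $[0,1]$ and mean $\bar\theta$, then
$$\sum_{|v|=j}E[\gamma_vp_v\,\theta(e_v,t_v)]\ge\bar\theta\,G_j-16/m^2.$$
Taking $\theta=\gamma(t)$ gives $G_{j+1}\ge G_j-20/m^2$. Since $G_0=1$, we have $G_j\ge1-20/m$. Now take $\theta$ to be the indicator of the vertical legs, which has mean $1/3$. ∎

The *components* of a leg are the connected components of the union of the mover's track and the three fixed points. Let $v$ be an internal node of depth $j$, and let $e$ be testable at $v$. The images $\Gamma_v=x_v+r_jL_v\Gamma$ of its components $\Gamma$ are at least $r_j/2$ apart. For a vertical leg this holds because the components have distinct integer first coordinates. For a horizontal leg it holds because $h_v>1/2$. Define
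$$\chi_{v,\Gamma}(y)=\min\{1,\max\{0,\ 2-8\operatorname{dist}(y,\Gamma_v)/r_j\}\}.$$
If $v$ is open and $e_v=e$, this function is constant, with value 0 or 1, near the disc of each leaf.

The average mass of the component at time $t$ is
$$g_{v,e,\Gamma}(t)=E\Big[\gamma_v\int\chi_{v,\Gamma}\,d\mu_x\ \Big|\ \text{history of }v,\ e_v=e,\ t_v=t\Big].$$
It is defined for every $t\in[0,1]$ by integrating over the remaining parameters. The transfer at $v$ is
$$O_v=\sum_{e\text{ testable}}\ \sum_\Gamma\Big(\sup_tg_{v,e,\Gamma}(t)-\inf_tg_{v,e,\Gamma}(t)\Big),$$
which is a function of the history of $v$. Unrestricted sums over $v$ below run over the internal nodes.

**Lemma 7** $\sum_vE\,O_v\ge m/4$.

**Proof:** Fix $v$ and its history. Place $(e_v,t_v)$ at an end of a leg where the set is $B$. For $q\in B$, let $\beta_q$ be the expectation of $\gamma_v$ times the $\mu_x$-mass within $r_{|v|}/8$ of $x_v+r_{|v|}L_vq$. By the end property, it does not matter which such end we use. Put $\beta=\sum_q\beta_q$.

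Every vertical leg has an end at $B$. Summing over its components gives
$$E[\gamma_vp_v;\ e_v\text{ vertical}\mid\text{history}]\le(\beta+O_v)/3.\tag{6}$$
On the vertical leg of circuit $q$, the track is a component. It carries the mass $p_{v0}$, and its function $g$ equals $\beta_q$ at one end. Each leg has probability $1/12$, so
$$\beta\le12\,E[\gamma_vp_{v0};\ e_v\text{ vertical}\mid\text{history}]+O_v.\tag{7}$$

If $v$ is not flat, then all legs are testable and we have the better bound
$$\beta\le O_v.\tag{8}$$
To see this, let $q'$ be the other point of $B$ in the same row as $q$. Define $\beta'$ in the same way as $\beta_{q'}$, but with the set $B\setminus\{q\}$ in place of $B$. One leg of circuit $q$ joins $q$ and $q'$. The function $g$ for its track has end values $\beta_q+\beta_{q'}$ and $\beta'$. On each of the other two legs, $\{q'\}$ is a component. The two corresponding functions $g$ agree where these legs meet, and their remaining end values are $\beta_{q'}$ and $\beta'$. So $\beta_q$ is at most the contribution of circuit $q$ to $O_v$, which proves (8).

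Use (7) at flat nodes and (8) at the others. With (6) and Lemma 6, this gives
$$\frac m4\le4\sum_vE[\gamma_vp_{v0};\ v\text{ flat},\ e_v\text{ vertical}]+\frac23\sum_vE\,O_v.\tag{9}$$

It remains to bound the first sum. Let $\Phi_j=\sum_{|v|=j}E[\gamma_vp_v\log h_v^2]$. Then $\Phi_0=0$ and $\Phi_m\le0$. Since $\gamma\le1$ and $\log h_v^2\le0$,
$$\Phi_{j+1}-\Phi_j\ge\sum_{|v|=j}E\big[\gamma_{v0}\,p_{v0}\log(h_{v0}^2/h_v^2)\big].$$
The ratio $h_{v0}^2/h_v^2$ equals $1+\kappa$ when $v$ is flat and $e_v$ is vertical. It is always at least $1-12\kappa^2$. Summing over $j$ gives
$$\sum_vE[\gamma_{v0}\,p_{v0};\ v\text{ flat},\ e_v\text{ vertical}]\le m\,\frac{-\log(1-12\kappa^2)}{\log(1+\kappa)}\le13\kappa m.$$
Replacing $\gamma_{v0}$ by $\gamma_v$ adds at most $\sum_vE[\gamma_v(1-\gamma(t_v))p_v]=G_0-G_m\le1$. Thus (9) yields
$$m/4\le0.052\,m+4+\tfrac23\sum_vE\,O_v,$$
and the lemma follows for large $m$. ∎

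### 4.4 The Cost of the Transfers

We now bound the same sum in terms of $\Lambda$. We use the following form of the inequality of Grothendieck [1953]. The constant 2 is admissible by Krivine [1979].

> If a real matrix satisfies $|\sum A_{ab}s_a\tau_b|\le K$ for all $s_a,\tau_b\in\{-1,1\}$, then for all vectors $F_a,V_b$ in a Euclidean space,
> $$\Big|\sum A_{ab}\langle F_a,V_b\rangle\Big|\le2K\max_a|F_a|\max_b|V_b|.$$

**Lemma 8** $\sum_vE\,O_v\le10^7\Lambda+o(1)$.

**Proof:** For each $v$, history, testable leg $e$ and component $\Gamma$, choose $t',t''$ so that $g_{v,e,\Gamma}(t'')-g_{v,e,\Gamma}(t')$ is at least half of $\sup g_{v,e,\Gamma}-\inf g_{v,e,\Gamma}$. Let $\psi_{v,e,\Gamma}$ equal $\operatorname{sign}(t''-t')$ between $t'$ and $t''$, and 0 elsewhere. When $e_v$ is testable and $\Gamma$ is one of its components, put
$$F_{v,\Gamma}=\gamma_v\,\psi_{v,e_v,\Gamma}(t_v)\frac{Y_v}{|Y_v|^2},\qquad M_{v,\Gamma}=\int\chi_{v,\Gamma}\,d\nu_x.$$
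Then $|F_{v,\Gamma}|\le2/\kappa$, and $M_{v,\Gamma}$ is Lipschitz in the times. By Lemma 3,
$$\Big|M_{v,\Gamma}-\int\chi_{v,\Gamma}\,d\mu_x\Big|\le16\Lambda\delta/r_{|v|}.\tag{10}$$
We estimate in two ways the quantity
$$I=\sum_{v,\Gamma}\ \sum_u\frac{r_{|v|}}{r_{|u|}}\,\langle F_{v,\Gamma},Y_u\rangle\,\frac{\partial M_{v,\Gamma}}{\partial t_u},$$
where $u$ runs over all internal nodes.

*Upper estimate.* Fix parameters at which the derivatives exist. Only pairs $(v,\Gamma)$ with $\gamma_v>0$ matter. For these, $\chi_{v,\Gamma}$ is locally constant near the support of $\nu_x$, so its own motion contributes nothing to the derivatives. Holding $\chi_{v,\Gamma}$ fixed, define for each leaf $\ell$ and coordinate $b\in\{1,2\}$
$$A_{(v,\Gamma),(\ell,b)}=r_{|v|}\frac{\partial}{\partial x_{\ell,b}}\int\chi_{v,\Gamma}\,d\nu_x.$$
Let $V_{\ell,b}\in H$ be coordinate $b$ of $V_\ell$. By the chain rule,
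$$I=\sum A_{(v,\Gamma),(\ell,b)}\langle F_{v,\Gamma},V_{\ell,b}\rangle.$$

The regions $\{0<\chi_{v,\Gamma}<1\}$ are pairwise disjoint. Indeed, those of one node $v$ are disjoint, lie in $U_v$, and miss the discs of its children. Open nodes on different branches have disjoint discs by (5). So for any signs $s_{v,\Gamma}$, the function
$$f=\sum s_{v,\Gamma}\,r_{|v|}\,\chi_{v,\Gamma}$$
is 8-Lipschitz. An array of signs $\tau_{\ell,b}$ is a direction of norm $\sqrt2$ in configuration space. The sum $\sum A\,s\,\tau$ is the derivative of $\int f\,d\nu_x$ in that direction. By Lemma 3, its absolute value is at most $16\sqrt2\Lambda\le23\Lambda$. Grothendieck's inequality and Lemma 5 give
$$I\le2\cdot23\Lambda\cdot(2/\kappa)\cdot3=276\Lambda/\kappa.\tag{11}$$

*Lower estimate.* We divide the terms of $E\,I$ into three classes.

1. *Terms with $u=v$.* Here $\langle F_{v,\Gamma},Y_v\rangle=\gamma_v\psi_{v,e_v,\Gamma}(t_v)$. Integrate over $t_v$ and use (10). By the choice of $\psi$, these terms total at least
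$$\frac1{24}\sum_vE\,O_v-O(k\Lambda\delta/r_m).$$

2. *Terms with $u<v$.* The coefficient $\langle F_{v,\Gamma},Y_u\rangle$ depends on $t_u$ only through the factor $\gamma(t_u)$, which vanishes at 0 and 1. Integrate by parts in $t_u$. The derivative of the coefficient is at most $2/(\kappa\eta)$ in absolute value, and it vanishes unless $v$ is open. The masses $M_{v,\Gamma}$ of the open nodes at one depth sum to at most 1. Also $r_{|v|}/r_{|u|}\le m^{-5}$. Summing over the two depths bounds these terms in absolute value by $m^2\cdot m^{-5}\cdot2/(\kappa\eta)=O(1/m)$.

3. *All other terms.* Now $F_{v,\Gamma}$ is orthogonal to $\xi_u$, so $\langle F_{v,\Gamma},Y_u\rangle=\kappa h_u\langle F_{v,\Gamma},z_u\rangle$. Neither this coefficient nor $\chi_{v,\Gamma}$ depends on $(e_u,t_u)$. With all other parameters fixed, the average of $\partial M_{v,\Gamma}/\partial t_u$ over $(e_u,t_u)$ is
$$\frac1{12}\sum_e\Big(M_{v,\Gamma}\big|_{e_u=e,\,t_u=1}-M_{v,\Gamma}\big|_{e_u=e,\,t_u=0}\Big).$$
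With $\mu_x$ in place of $\nu_x$, this sum telescopes to zero around each circuit, by the end property. By (10), these terms total $O(k^2\Lambda\delta/r_m)$.

Since $k^2\Lambda\delta/r_m\le16^mm^{1-m}=o(1)$, we obtain $E\,I\ge\frac1{24}\sum_vE\,O_v-o(1)$. Comparison with (11) proves the lemma. ∎

**Theorem 9** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for every $d\ge2$ and every rule $S$ on $[0,1]^d$.*

*(i) For every $k\ge1$ there are sets $P,Q$, each with at most $k$ points, such that*
$$W(S(P),S(Q))>c\log(2k)\,D(P,Q).$$

*(ii) For every $\varepsilon\in(0,\varepsilon_0)$ there are finite sets $P,Q$ with $D(P,Q)\le\varepsilon$ and $W(S(P),S(Q))>c\,\omega(\varepsilon)$.*

**Proof:** By Lemmas 7 and 8, (2) implies $\Lambda\ge10^{-8}m$ once $m$ exceeds an absolute constant. Restrict $S$ to a two-dimensional face of the cube and rescale by 10. For every large $m$ and every $0<\varepsilon\le m^{-7m}/10$, we obtain sets with at most $4^m$ points such that
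$$D(P,Q)\le\varepsilon,\qquad W(S(P),S(Q))>10^{-9}m\varepsilon.$$
For (i), take $m=\lfloor\log_4k\rfloor$. The remaining bounded range of $k$ is covered by two distinct singletons, after decreasing $c$. For (ii), take the largest $m$ with $10\varepsilon\le m^{-7m}$. This $m$ is asymptotic to $\log(1/\varepsilon)/(7\log\log(1/\varepsilon))$. ∎

## 5 Application to Infinite Horizon Optimization

Theorem 9 concerns pairs of sets. In this section we show that each rule suffers the corresponding loss at every horizon of a single infinite horizon problem. We first check that any convergent sequence of sets can occur.

**Lemma 10** *Let $P_T\to P$ in the Hausdorff metric on $[0,1]^d$, and let $\alpha\in(0,1)$. There is a problem as in Section 2 with $\Pi_1^*(T)=P_T$ for all $T\ge1$ and $\Pi_1^*=P$.*

**Proof:** Let every strategy be feasible. Put $\delta_t=\sup_{T\ge t}D(P_T,P)$, $f_0=0$, and
$$f_T(y)=\alpha^T\operatorname{dist}(y,P_T)+\sum_{t=1}^T\alpha^t\max\{0,\operatorname{dist}(y,P)-\delta_t\}.$$
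The costs $c_T(\pi)=\alpha^{-T}(f_T(\pi_1)-f_{T-1}(\pi_1))$ are continuous and uniformly bounded. The $T$-horizon cost is $f_T(\pi_1)$, which is nonnegative and vanishes exactly on $P_T$. Its limit vanishes exactly on $P$, since $\delta_t\to0$. ∎

**Theorem 11** *Write $\varepsilon_T=D(\Pi_1^*(T),\Pi_1^*)$.*

*(i) In every problem with $\varepsilon_T\to0$, the policies $S^*(\Pi_1^*(T))$ converge almost surely to the optimal initial policy $S^*(\Pi_1^*)$. Their expected distance from it is at most $C_d\log(2k)\,\varepsilon_T$ if $|\Pi_1^*|\le k$. For arbitrary $\Pi_1^*$, it is at most $C_d\,\varepsilon_T\log(1/\varepsilon_T)$ when $0<\varepsilon_T\le1/2$.*

*Conversely, there is an absolute constant $c'>0$ such that the following hold for every $d\ge2$, every $\alpha\in(0,1)$ and every rule $S$.*

*(ii) For each $k\ge2$ there is a problem with $|\Pi_1^*|\le k$, $0<\varepsilon_T\to0$, and*
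$$W\big(S(\Pi_1^*(T)),S(\Pi_1^*)\big)\ge c'\log(2k)\,\varepsilon_T\quad\text{for all }T.$$

*(iii) There is a problem with $0<\varepsilon_T\to0$ and*
$$W\big(S(\Pi_1^*(T)),S(\Pi_1^*)\big)\ge c'\,\omega(\varepsilon_T)\quad\text{for all }T.$$

**Proof (i):** This is Theorem 2.

For the other two parts, abbreviate $W(S(P),S(Q))$ to $W(P,Q)$, and take $c'=c/3$.

**(ii):** Apply Theorem 9(i) with $\lfloor k/2\rfloor$ in place of $k$. We obtain sets $P_0,P_1$ with $W(P_0,P_1)>K\Delta$, where $K=c'\log(2k)$ and $\Delta=D(P_0,P_1)$. Pair each point of either set with a nearest point of the other, and interpolate linearly within each pair. This gives sets $P_s$, $0\le s\le1$, with at most $k$ points and with $D(P_s,P_t)\le|s-t|\Delta$.

Repeated bisection produces nested intervals $[s_n,t_n]$, shrinking to a point $s$, with $W(P_{s_n},P_{t_n})>K(t_n-s_n)\Delta$. By the triangle inequality, one endpoint $u_n$ satisfies
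$$W(P_{u_n},P_s)>K|u_n-s|\Delta\ge K\,D(P_{u_n},P_s).$$
In particular $P_{u_n}\ne P_s$. Apply Lemma 10 to $P_{u_n}\to P_s$.

**(iii):** By Lemma 10, it suffices to find a set $P$ with $W(P,Q)>c'\omega(D(P,Q))$ for some sets $Q$ arbitrarily close to $P$. Suppose there is none. Then for each $P$ there is a large integer $n$ such that
$$W(P,Q)\le c'\omega(D(P,Q))\quad\text{whenever }D(P,Q)\le1/n.$$
The space of nonempty compact sets is complete. By Baire's theorem, the sets $P$ that admit one particular $n$ are dense in some nonempty open family $\mathcal U$, which we may take to have diameter less than $1/n$. Given $Q,Q'\in\mathcal U$, let such sets $P$ tend to $Q$. The triangle inequality gives $W(Q,Q')\le c'\omega(D(Q,Q'))$.

Choose a finite set $F\in\mathcal U$ in the interior of the cube. For small $a>0$, the family $\mathcal U$ contains $F+aQ$ for every nonempty compact $Q\subseteq[0,1]^d$, and the cubes $f+a[0,1]^d$, $f\in F$, are at least $a\sqrt d$ apart. The map $f+ay\mapsto y$ is then $(1/a)$-Lipschitz on their union. Applying it to $S(F+aQ)$ defines a rule $S'(Q)$. If $\varepsilon$ is small enough and $D(Q,Q')\le\varepsilon$, then
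$$W(S'(Q),S'(Q'))\le c'\omega(a\varepsilon)/a\le2c'\omega(\varepsilon).$$
This contradicts Theorem 9(ii). ∎

Part (i) assumes that the optimal sets converge. If they do not, $S^*$ can be applied to nearly optimal sets instead. Let $b_T\to0$ bound the absolute discounted cost after period $T$. Let $P(T)$ consist of the initial policies of strategies within $2b_T$ of the $T$-horizon optimum. These strategies include all infinite horizon optima, and each is within $4b_T$ of infinite horizon optimality. Compactness gives $P(T)\to\Pi_1^*$, and (i) holds with $P(T)$ in place of $\Pi_1^*(T)$.

## 6 Conclusions

For discrete or scalar decisions, a fixed tie-breaking rule turns convergence of solution sets into equally fast convergence of decisions. For two or more continuous variables no rule based on the current set does so, even with randomization. In each fixed dimension $d\ge2$, the least possible worst-case loss is a factor of order $\log(2k)$, where $k$ bounds the number of optimal initial policies. A single rule attains it without a uniqueness point or any other information about the limit.

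For arbitrary compact solution sets, our upper and lower bounds differ by a factor $\log\log(1/\varepsilon)$. We have not closed that gap, nor determined the best dependence of the constants on $d$.

## References

Bean, J. and R. L. Smith [1984], "Conditions for the Existence of Planning Horizons," **Mathematics of Operations Research**, Vol. 9, pp. 391-401.

Berriaud, D. and R. Wattenhofer [2025], "Clone-Robust Weights in Metric Spaces," arXiv preprint.

Broder, A. [1997], "On the Resemblance and Containment of Documents," **Proceedings of Compression and Complexity of Sequences**, pp. 21-29.

Bubeck, S., B. Klartag, Y. T. Lee, Y. Li and M. Sellke [2020], "Chasing Nested Convex Bodies Nearly Optimally," **Proceedings of the ACM-SIAM Symposium on Discrete Algorithms**; arXiv:1811.00999.

Charikar, M. [2002], "Similarity Estimation Techniques from Rounding Algorithms," **Proceedings of the 34th ACM Symposium on Theory of Computing**, pp. 380-388.

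Grothendieck, A. [1953], "Résumé de la théorie métrique des produits tensoriels topologiques," **Boletim da Sociedade de Matemática de São Paulo**, Vol. 8, pp. 1-79.

Kleinberg, J. and É. Tardos [2002], "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," **Journal of the ACM**, Vol. 49, pp. 616-639.

Krivine, J.-L. [1979], "Constantes de Grothendieck et fonctions de type positif sur les sphères," **Advances in Mathematics**, Vol. 31, pp. 16-30.

Li, C. T. and V. Anantharam [2019], "Pairwise Multi-marginal Optimal Transport and Embedding for Earth Mover's Distance," arXiv preprint.

Przesławski, K. and D. Yost [1989], "Continuity Properties of Selectors and Michael's Theorem," **Michigan Mathematical Journal**, Vol. 36, pp. 113-134.

Ryan, S. M., J. Bean and R. L. Smith [1987], "A Tie-Breaking Algorithm for Infinite Horizon Optimization," Department of Industrial and Operations Engineering, The University of Michigan, Ann Arbor.

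Ryan, S. M., J. Bean and R. L. Smith [1992], "A Tie-Breaking Rule for Discrete Infinite Horizon Optimization," **Operations Research**, Vol. 40, pp. S117-S126.

Schochetman, I. and R. L. Smith [1989], "Infinite Horizon Optimization," **Mathematics of Operations Research**, Vol. 14, pp. 559-574.

Schochetman, I. and R. L. Smith [1991], "Convergence of Selections with Applications in Optimization," **Journal of Mathematical Analysis and Applications**, Vol. 155, pp. 278-292.
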